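# CONVERGENCE RATES FOR ESTIMATORS OF GEODESIC DISTANCES WITHOUT SMOOTHNESS ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample $\mathcal X_n$ is observed on an unknown compact set $M\subset\mathbb R^d$, and the geodesic distance on $M$ is estimated by shortest paths in the $r$-neighbourhood graph. The known convergence rates for this estimator require geodesics of bounded curvature. We remove this assumption. If $\rho$ is the Hausdorff distance from the sample to $M$, the relative overestimation is $\mathcal O(\rho^2/r^2)$ on every compact set, and the best leading constant is $6$. The underestimation is measured by a single function of $M$, which we bound for Lipschitz domains, polyhedra, convex hypersurfaces, $\mathcal C^{1,\alpha}$ manifolds, and all compact connected subanalytic sets. When this function is $\mathcal O(r^\beta)$, $0<\beta\le2$, the error is $\mathcal O(\rho^{2\beta/(2+\beta)})$, which is minimax optimal. For random samples from a standard distribution of dimension $d'\ge2$ it is $\mathcal O(n^{-2\beta/(2d'+\beta(d'-1))})$, which is optimal up to a logarithmic factor.

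*Keywords:* Geometric inference; geodesic distance; singular set; minimax rate

2020 Mathematics Subject Classification: Primary 62G05; Secondary 62G20, 60D05

## 1. Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be independent observations from a distribution $\mathbb P_X$ whose support is an unknown compact set $M\subset\mathbb R^d$, $d\ge2$. We wish to estimate the geodesic distance $\ell_M(X_i,X_j)$, that is, the length of a shortest curve in $M$ from $X_i$ to $X_j$. The usual estimator [15] joins two observations when they are at most $r$ apart, and returns the length $\hat\ell_r(X_i,X_j)$ of a shortest path in the resulting graph. Its accuracy depends on $r$ and on the Hausdorff distance $\rho=d_h(\mathcal X_n,M)$.

Aaron and Bodart [2, Theorem 2.1] proved that

$$\max_{i,j}|\hat\ell_r(X_i,X_j)-\ell_M(X_i,X_j)|=\mathcal O\Big(\max\Big(r,\frac{\rho^2}{r^2}\Big)\Big)\tag{1.1}$$

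when $M$ is *geodesically smooth* (GS). This means that any two points are joined by a shortest curve whose unit tangent is Lipschitz, with a uniform constant, and that $\ell_M(x,y)\to0$ uniformly as $\|x-y\|\to0$. On $d'$-dimensional manifolds they deduced the rate $(\ln n/n)^{2/(3d')}$.

The term $r$ was later replaced by $r^2$, first in [4] for manifolds isometric to a convex domain, and then by Taupin [14, Theorem 3.5] for sets of positive reach. Taupin bounds the relative error by $\mathcal O(r^2)+56\rho^2/r^2$, obtains the rate $(\ln n/n)^{1/d'}$, and gives a minimax lower bound of order $n^{-2/(2d'-1)}$ for the relative error. On smooth manifolds without boundary, estimators which first reconstruct $M$ converge faster [1], [3]. We do not improve on them in that setting.

In all these results, geodesics have bounded curvature. This fails as soon as $M$ has a re-entrant corner, a crease, or a branching point. For a general compact set, the best estimate we know of is

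$$\hat\ell_r\le(1+4\rho/r)\,\ell_M\qquad(r\ge4\rho),\tag{1.2}$$

from [6] and [5, Proposition 1]. It is complemented by convergence results without rates in [5] and [11]. In [5, Remark 2], Arias-Castro and Le Gouic asked whether $\rho/r$ can be replaced by its square for sets that are not isometric to convex sets. The answers in [2] and [14] use the curvature bound to cancel the terms that are linear in $\rho$.

We show that the square is valid for *every* compact set, with an absolute constant, and we find the best leading constant (Theorem 2.1). The idea is that wherever a curve turns enough to spoil the cancellation, its chords are shorter than its arcs by enough to pay for the loss.

The geometry of $M$ then enters only through the length $\Delta_M(r)$ that can be saved by jumps of size at most $r$. We bound this function for several classes of singular sets (Proposition 2.1). In particular, (1.1) holds on Lipschitz domains, polyhedra, and convex hypersurfaces, and a polynomial rate holds on every compact connected semialgebraic set.

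Suppose that $\Delta_M(r)=\mathcal O(r^\beta)$. Inequality (1.2) gives the rate $\rho^{\beta/(1+\beta)}$, whereas Theorem 2.1 gives $\rho^{2\beta/(2+\beta)}$. For random samples we obtain a further polynomial gain (Theorem 2.2). For example, on the three singular classes above the rate is $n^{-2/(3d'-1)}$, which is faster than the rate of [2] for smooth sets. Theorem 2.3 gives lower bounds valid for all estimators.

Section 2 contains the definitions and statements. Section 2.1 treats arbitrary samples, Section 2.2 random samples, and Section 2.3 lower bounds. All proofs are in Section 3.

## 2. General framework and main results

### 2.1. Estimating geodesic distances on a compact set

We write $\mathcal B(x,\varepsilon)$ for a closed ball, and $S^\varepsilon$ for the set of points at distance at most $\varepsilon$ from $S$.

**Definition 2.1.** Let $S\subset\mathbb R^d$ be compact and $x,y\in S$. Let $\ell_S(x,y)$ be the infimum of the lengths of curves in $S$ from $x$ to $y$. An *$r$-chain* in $S$ is a finite sequence of points $z_k\in S$ with $\|z_{k+1}-z_k\|\le r$, and its length is $\sum_k\|z_{k+1}-z_k\|$. Let $\ell_{S,r}(x,y)$ be the infimum of the lengths of $r$-chains in $S$ from $x$ to $y$. The estimator and its error are

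$$\hat\ell_r=\ell_{\mathcal X_n,r},\qquad E_n(r)=\max_{i,j}|\hat\ell_r(X_i,X_j)-\ell_M(X_i,X_j)|.$$

By the Arzelà–Ascoli theorem, $\ell_S(x,y)$ is attained whenever it is finite. Our only standing assumption is that the geodesic diameter $L_M=\sup\ell_M$ is finite.

**Definition 2.2.** The *chain defect* and the *offset defect* of $M$ are

$$\Delta_M(r)=\sup_{x,y\in M}\big(\ell_M(x,y)-\ell_{M,r}(x,y)\big),\qquad \Omega_M(\varepsilon)=\sup_{x,y\in M}\big(\ell_M(x,y)-\ell_{M^\varepsilon}(x,y)\big).$$

The polygonal line of an $r$-chain lies in $M^{r/2}$, so $\Delta_M(r)\le\Omega_M(r/2)$. Comparisons of this kind between $\ell_M$ and $\ell_{M,r}$ have been used for homotopy reconstruction; see [11] and [17].

**Theorem 2.1.** *Let $\mathcal X_n$ be any finite subset of the compact set $M$. Let $\rho>0$ satisfy $\rho\ge d_h(\mathcal X_n,M)$, let $r>2\rho$, and put $\kappa=\rho/(r-2\rho)$. Then, for all $i,j$, with $\ell=\ell_M(X_i,X_j)$,*

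$$-\Delta_M(r)\le\hat\ell_r(X_i,X_j)-\ell\le\min\{23\kappa^2\ell,\ 6\kappa^2\ell+10\rho\}.\tag{2.1}$$

*For $d\ge3$, the constant $6$ cannot be decreased, even if $10\rho$ is replaced by an arbitrary function of $\rho$ and $r$.*

The left-hand side of (2.1) is best possible for each $M$, since the sample may contain any given chain. The next result bounds it.

**Proposition 2.1.** *Let $M$ be compact and connected. In each of the following cases $L_M<\infty$.*

(i) *If $M$ is GS, then $\Delta_M(r)=\mathcal O(r^2)$. If $M$ is a $\mathcal C^{1,\alpha}$ submanifold without boundary, $0<\alpha\le1$, then $\Delta_M(r)=\mathcal O(r^{2\alpha})$.*

(ii) *If $M$ is the closure of a Lipschitz domain, the boundary of a convex body, or a finite union of convex polytopes of any dimensions, then $\Omega_M(r)$ and $\Delta_M(r)$ are $\mathcal O(r)$.*

(iii) *If $M$ is subanalytic, for instance semialgebraic, then $\Omega_M(r)$ and $\Delta_M(r)$ are $\mathcal O(r^\beta)$ for some $\beta>0$.*

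Here a Lipschitz domain is an open set which, near each boundary point, is the strict epigraph of a Lipschitz function in some orthonormal coordinates. The GS case of (i) is the known chord–arc estimate [5], [6]. It shows that Theorem 2.1 contains (1.1).

The proof of (2.1) applies to arbitrary curves, so it also controls geodesics in offsets. This extends the analysis of the offset estimator in [1, Proposition 5.3] beyond positive reach.

**Corollary 2.1.** *For every $\rho>0$,*

$$\Omega_M(\rho)\le\inf_{r\ge4\rho}\Big(\Delta_M(r)+92L_M\frac{\rho^2}{r^2}\Big).$$

*If $\rho\ge d_h(\mathcal X_n,M)$, the geodesic distance in the union of balls $\mathcal X_n^\rho$ estimates $\ell_M$ with error at most $\Omega_M(\rho)$.*

This second estimator is harder to compute, but it requires no knowledge of $\Delta_M$. On the sets of Proposition 2.1(ii), its error is $\mathcal O(\rho)$.

### 2.2. Rates for random samples

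**Definition 2.3.** Let $\delta>0$ and let $d'>1$ be a real number. The distribution $\mathbb P_X$ is *$(\delta,d')$-standard* if $\mathbb P_X(\mathcal B(x,\varepsilon))\ge\delta\varepsilon^{d'}$ for all $x\in M$ and $0<\varepsilon\le1$.

**Theorem 2.2.** *Let $\mathbb P_X$ be $(\delta,d')$-standard, let $L_M\le L$, and put $q=2/(d'-1)$. There is a constant $C$, depending only on $\delta,d',L$, with the following property. If $n\ge3$ and $C(\ln n/n)^{1/d'}\le r\le(\ln n)^{-q-1}$, then, with probability at least $1-2n^{-2}$,*

$$E_n(r)\le4\Delta_M(r)+C\,(nr^{d'})^{-q}.$$

*In particular, if $\Delta_M(r)=\mathcal O(r^\beta)$ with $\beta>0$, and $r_n\asymp n^{-2/(2d'+\beta(d'-1))}$, then eventually almost surely (e.a.s.)*

$$E_n(r_n)=\mathcal O\big(n^{-2\beta/(2d'+\beta(d'-1))}\big).\tag{2.2}$$

When $d'$ is unknown, a radius can still be computed from the data, at the price of a slower rate.

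**Corollary 2.2.** *Let $\mathbb P_X$ be $(\delta,d')$-standard, with $\mathbb P_X(\mathcal B(x,\varepsilon))\le\delta'\varepsilon^{d'}$ for some $\delta'$ and all $x\in M$, $\varepsilon>0$. Assume that $\Delta_M(r)=\mathcal O(r^\beta)$ with $\beta>0$. Let $t_n$ be either the largest nearest-neighbour distance in $\mathcal X_n$ or the length of the longest edge of its minimal spanning tree. Then, for every $c>0$,*

$$E_n\big(c\,t_n^{2/(2+\beta)}\big)=\mathcal O\Big(\Big(\frac{\ln n}{n}\Big)^{2\beta/((2+\beta)d')}\Big)\quad\text{e.a.s.}$$

For $\beta=1$, these are the two radii proposed in [2]. There the rate was proved for the first radius on $\mathcal C^2$ manifolds without boundary. It was conjectured for the second radius and for sets with boundary.

### 2.3. Optimality of the rates

For $0<\beta\le2$ and $A>0$, let $\mathcal M(\beta,A)$ be the class of compact sets $M\subset\mathbb R^d$ such that $L_M\le2$ and $\Delta_M(r)\le Ar^\beta$ for all $r>0$.

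**Theorem 2.3.** (i) *There is $c>0$ such that, for every small $\rho$, one can find $M_0,M_1\in\mathcal M(\beta,A)$, a finite set $\mathcal X\subset M_0\cap M_1$ within Hausdorff distance $\rho$ of both, and $x,y\in\mathcal X$ with*

$$\ell_{M_0}(x,y)-\ell_{M_1}(x,y)\ge c\,\rho^{2\beta/(2+\beta)}.$$

(ii) *Let $d'\ge2$ and $0<\delta\le2^{-d'-2}$. There is $c>0$ such that, for all large $n$ and every estimator $(T_{ij})$ based on $X_1,\dots,X_n$, some $(\delta,d')$-standard distribution with support $M\in\mathcal M(\beta,A)$ satisfies*

$$\mathbb P\Big(\max_{i,j}|T_{ij}-\ell_M(X_i,X_j)|\ge c\,(n\ln n)^{-2\beta/(2d'+\beta(d'-1))}\Big)\ge\frac13.$$

Taking $r=\rho^{2/(2+\beta)}$ in Theorem 2.1 matches (i). Thus, for samples known only to be $\rho$-dense, the graph estimator attains the minimax order on every class $\mathcal M(\beta,A)$. For random samples, (ii) shows that the exponent in (2.2) is optimal. A logarithmic gap remains between these two bounds, and we do not close it.

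## 3. Proofs of the results

We use repeatedly that, for $a>0$ and $U,w\in\mathbb R^d$,

$$\|aU+w\|\le\frac a2+\frac{\|aU+w\|^2}{2a}=\frac a2(1+\|U\|^2)+\langle U,w\rangle+\frac{\|w\|^2}{2a}.\tag{3.1}$$

Expanding the edge lengths and summing by parts is the method of [2]. The new step, in the following proposition, is to absorb the resulting terms without any regularity of the curve.

**Proposition 3.1.** *Let $S$ be compact, $r>2\rho>0$, and $\kappa=\rho/(r-2\rho)$. If a $1$-Lipschitz curve $\Gamma:[0,\ell]\to S^\rho$ has endpoints $x,y\in S$, then*

$$\ell_{S,r}(x,y)\le\ell+\min\{23\kappa^2\ell,\ 6\kappa^2\ell+10\rho\}.$$

*Proof.* Put $s=r-2\rho$. Let $p(t)$ be the lexicographically first point of $S$ nearest to $\Gamma(t)$, and let $e=p-\Gamma$. The function $e$ is measurable, $\|e\|\le\rho$, and $e(0)=e(\ell)=0$. If $|t-t'|\le s$, then $\|p(t)-p(t')\|\le r$. The case $\ell\le s$ is trivial, so assume $\ell>s$.

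*First bound.* Let $K=\lceil2\ell/s\rceil$ and $a=\ell/K\in[s/3,s/2]$. Put $t_k=ka$ for $0\le k\le K$, with $t_{-1}=0$ and $t_{K+1}=\ell$, and write $e_k=e(t_k)$. For $0\le k\le K$, let $I_k=[t_{k-1},t_{k+1}]$, let $U_k$ be the mean of $\dot\Gamma$ on $I_k$, and set

$$V_k=\int_{I_k}\|\dot\Gamma-U_k\|^2\le|I_k|(1-\|U_k\|^2).$$

The intervals of even index partition $[0,\ell]$, and so do those of odd index. Applying $p$ to their endpoints gives two $r$-chains from $x$ to $y$. By (3.1) and summation by parts, the sum of their lengths is at most

$$2\ell-\frac12\sum_{k=0}^KV_k+\sum_{k=1}^{K-1}\langle U_{k-1}-U_{k+1},e_k\rangle+\frac{K\rho^2}{a}.\tag{3.2}$$

The sum of scalar products is at most

$$2\rho\sum_{k=0}^{K-1}\|U_{k+1}-U_k\|\le\frac a4\sum_{k=0}^{K-1}\|U_{k+1}-U_k\|^2+\frac{4K\rho^2}{a}.$$

Since $I_k\cap I_{k+1}=[t_k,t_{k+1}]$, we also have

$$a\sum_{k=0}^{K-1}\|U_{k+1}-U_k\|^2\le2\sum_{k=0}^{K-1}\int_{t_k}^{t_{k+1}}\big(\|\dot\Gamma-U_k\|^2+\|\dot\Gamma-U_{k+1}\|^2\big)=2\sum_{k=0}^KV_k.$$

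The terms $V_k$ therefore cancel in (3.2), which is at most $2\ell+5\ell\rho^2/a^2\le2\ell+45\kappa^2\ell$. The shorter of the two chains gives the first bound.

*Second bound: trimming the ends.* Start from the interval $[a,b]=[0,\ell]$. Suppose that some $0<u\le\min(s,b-a)$ satisfies $\|\Gamma(a+u)-\Gamma(a)\|\le u-2\rho$. Then the step from $p(a)$ to $p(a+u)$ has length at most $u$, and we replace $a$ by $a+u$. We proceed in the same way at $b$. Each operation removes a length of at least $2\rho$, so the process stops.

Translate the remaining interval to $[0,m]$. It suffices to join $p(0)$ to $p(m)$ by an $r$-chain of length at most $m(1+6\kappa^2)+10\rho$. If $m\le s$, one step does this. Otherwise,

$$\|\Gamma(u)-\Gamma(0)\|\ge u-2\rho,\qquad\|\Gamma(m-u)-\Gamma(m)\|\ge u-2\rho\qquad(0\le u\le s).\tag{3.3}$$

*Second bound: a Fourier estimate.* Discard $\Gamma$ and $e$ outside $[0,m]$. Extend $\dot\Gamma$ to an even $2m$-periodic function, which extends $\Gamma$ to $\mathbb R$. Extend $e|_{(0,m)}$ to an odd $2m$-periodic function $\tilde e$. Put

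$$\tilde p=\Gamma+\tilde e,\qquad v(t)=\tilde p(t+s/2)-\tilde p(t-s/2).$$

The function $v$ is even and $2m$-periodic. Its Fourier coefficient at the frequency $\xi\in(\pi/m)\mathbb Z$ is

$$c_\xi(v)=s\,\frac{\sin z}{z}\,c_\xi(\dot\Gamma)+2\mathrm i\sin z\;c_\xi(\tilde e),\qquad z=\frac{\xi s}2,$$

where $\sin z/z=1$ at $z=0$. For every real $z$,

$$\frac{\sin^2z}{z^2}+\frac{\sin^2z}{3}\le1.$$

This is clear if $z^2\ge3/2$. Otherwise, the inequality $\sin^2z\le z^2-z^4/3+2z^6/45$ bounds the left-hand side by $1-z^4/15+2z^6/135\le1$. The Cauchy–Schwarz inequality now gives

$$\|c_\xi(v)\|^2\le s^2\|c_\xi(\dot\Gamma)\|^2+12\|c_\xi(\tilde e)\|^2.$$

By Parseval's identity, the mean of $\|v\|^2$ is at most $s^2+12\rho^2$. Hence

$$\frac1s\int_0^m\|v\|\le m\sqrt{1+12\kappa^2}\le m(1+6\kappa^2).\tag{3.4}$$

*Second bound: a random chain.* Let $u$ be uniform on $(0,s)$. Consider the $r$-chain formed by $p(0)$, the points $p(t)$ with $t\in(u+s\mathbb Z)\cap(0,m)$, and $p(m)$. Its first and last steps each have mean length at most $s/2+2\rho$. Its mean length is thus at most

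$$s+4\rho+\frac1s\int_{s/2}^{m-s/2}\|v\|.\tag{3.5}$$

For $0<t<s/2$, we have $v(t)=p(s/2+t)+p(s/2-t)-2\Gamma(0)$. By (3.3),

$$\|v(t)\|\ge2\|\Gamma(s/2+t)-\Gamma(0)\|-2t-2\rho\ge s-6\rho.$$

The same lower bound holds on $(m-s/2,m)$. So (3.5) is at most $10\rho+s^{-1}\int_0^m\|v\|$, and (3.4) completes the proof. □

### 3.1. Proof of Theorem 2.1

A path in the graph is an $r$-chain in $M$, which gives the lower bound. For the upper bound, apply Proposition 3.1 with $S=\mathcal X_n$ to a shortest curve in $M$.

To see that $6$ is optimal, take $r=1$, a small $\varepsilon>0$, $R=1/(12\varepsilon)$, and

$$M=\{(u\cos\phi,u\sin\phi,\phi):R-\varepsilon\le u\le R,\ 0\le\phi\le\Phi\}.$$

Choose $\mathcal X_n$ on the outer helix $u=R$, containing its endpoints $x,y$, with $d_h(\mathcal X_n,M)\le\rho:=\varepsilon+\varepsilon^2$. Then $\kappa\sim\varepsilon$. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $\Phi$.

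An edge with angular increment $\phi$ satisfies $|\phi|\le1$ and $2R\sin(|\phi|/2)\le1$, so $|\phi|\le(12+o(1))\varepsilon$. Its length is at least $2\sqrt{R^2+1}\sin(|\phi|/2)\ge\sqrt{R^2+1}\,|\phi|(1-\phi^2/24)$. Therefore

$$\hat\ell_1(x,y)\ge\Phi\sqrt{R^2+1}\,\big(1-(6+o(1))\varepsilon^2\big).$$

Following the inner helix gives

$$\Phi\le\ell_M(x,y)\le2\varepsilon+\Phi\sqrt{R^2+1}\,\big(1-(12+o(1))\varepsilon^2\big).$$

Thus $\liminf_{\Phi\to\infty}\hat\ell_1(x,y)/\ell_M(x,y)\ge1+(6+o(1))\kappa^2$. An additive term depending only on $\rho$ and $r$ disappears in this limit. □

### 3.2. Proof of Proposition 2.1

Since $M$ is compact and connected, $\ell_{M,r}$ and $\ell_{M^\varepsilon}$ are bounded on $M^2$ for fixed $r,\varepsilon>0$. The estimates below therefore also prove that $L_M<\infty$. Constants depend on $M$, and $r,\varepsilon$ are small.

**(i)** It suffices to show that $\ell_M(x,y)\le(1+Cr^{2\alpha})\|x-y\|$ when $\|x-y\|\le r$, with $\alpha=1$ in the GS case, and to sum along chains. In the GS case, a unit-speed shortest curve of length $\ell$ satisfies

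$$\|x-y\|\ge\int_0^\ell\langle\dot\Gamma(t),\dot\Gamma(0)\rangle\,dt=\ell-\frac12\int_0^\ell\|\dot\Gamma(t)-\dot\Gamma(0)\|^2dt\ge\ell-C\ell^3.$$

As $\ell$ is uniformly small, this gives $\ell\le2r$ and then the claim. In the $\mathcal C^{1,\alpha}$ case, $M$ is near $x$ the graph over its tangent space of a map $f$ with $\|Df(w)\|\le C\|w\|^\alpha$, uniformly in $x$. Lifting the segment from $x$ to the projection of $y$ gives the claim.

**(ii)** Suppose that $F:M^\varepsilon\to M$ is $(1+C\varepsilon)$-Lipschitz and that $\ell_M(x,F(x))\le C\varepsilon$ on $M$. Then $\ell_M\le(1+C\varepsilon)\ell_{M^\varepsilon}+2C\varepsilon$, so $\Omega_M(\varepsilon)=\mathcal O(\varepsilon)$. In the first two cases, classical constructions provide such a map.

*Lipschitz domains.* Cover $M$ by finitely many open balls $B_i$, with vectors $v_i$, such that $\mathcal B(z+tv_i,t)\subset M$ for all small $t\ge0$ and all $z\in M$ in the doubled ball $2B_i$. At the boundary, $v_i$ is a large multiple of the upward direction of the epigraph. In the interior, $v_i=0$. Let $(\chi_i)$ be nonnegative Lipschitz functions supported in the $B_i$, with sum $1$ near $M$. Put $F(z)=z+\varepsilon\sum_i\chi_i(z)v_i$.

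If $z=z_0+w$ with $z_0\in M$ and $\|w\|\le\varepsilon$, then

$$F(z)=z_0+\sum_i\chi_i(z)(\varepsilon v_i+w).$$

Adding these terms one at a time, we remain in $M$. The same argument with smaller $\varepsilon$ shows that $[x,F(x)]\subset M$ for $x\in M$.

*Convex hypersurfaces.* Let $M=\partial Q$, with $\mathcal B(0,a)\subset Q$. The gauge of $Q$ is $1/a$-Lipschitz, so $z/(1-\varepsilon/a)$ is not interior to $Q$ when $z\in M^\varepsilon$. Let $F(z)$ be the nearest point of $Q$ to it. The projection onto $Q$ is $1$-Lipschitz. For $x\in M$, it sends the segment $[x,x/(1-\varepsilon/a)]$ to a curve in $M$ of length $\mathcal O(\varepsilon)$. So $F$ has the required properties.

*Polyhedra.* Let $M=P_1\cup\dots\cup P_m$. If $P_i\cap P_j\ne\emptyset$, Hoffman's bound [10] gives $\operatorname{dist}(u,P_i\cap P_j)\le C\operatorname{dist}(u,P_j)$ for $u\in P_i$. Hence $\ell_M(u,v)\le C'\|u-v\|$ for sufficiently close $u,v\in M$.

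Take a curve in $M^\varepsilon$ with endpoints in $M$. Choose a set $P_i^\varepsilon$ containing its starting point, and cut the curve at its last visit to this set. If the curve continues, the cutting point lies in another set $P_j^\varepsilon$ that is visited later, and we repeat. This gives at most $m$ arcs, each with both ends within $\varepsilon$ of one polytope. Replace each arc by the segment between the projections of its ends onto that polytope. The remaining gaps have size at most $2\varepsilon$, and closing them in $M$ adds a length $\mathcal O(\varepsilon)$.

**(iii)** We use three standard facts about a compact connected subanalytic set $M$. The first is in [7, Section 6]. The other two hold because $M$ is definable in the polynomially bounded o-minimal structure $\mathbb R_{\rm an}$; see [9].

- There is $\theta\in(0,1]$ such that $\ell_M(x,y)\le C\|x-y\|^\theta$ on $M^2$.
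- There are compact definable sets $M=S_0\supset S_1\supset\dots\supset S_m=\emptyset$ such that $S_j$ is a $\mathcal C^2$ submanifold near each point of $S_j\setminus S_{j+1}$.
- A positive definable function $\tau$ on $(0,1)$ satisfies $\tau(\eta)\ge\eta^p$ for some $p$ and all small $\eta$.

Fix $j<m$. Let $\tau(\eta)$ be the supremum of the $t\le1$ with the following property: for every $u\in S_j$ with $\operatorname{dist}(u,S_{j+1})\ge\eta/2$, the nearest-point projection onto $S_j$ is single-valued and $(1+\eta)$-Lipschitz on $\mathcal B(u,t)$. This is a first-order condition, so $\tau$ is definable. Near each such $u$ the projection is $\mathcal C^1$, and its differential at $u$ has norm at most $1$. So $\tau(\eta)>0$ by compactness.

Projecting segments, we obtain $p\ge1$ such that, for small $\eta$ and $u,v\in S_j$,

$$\operatorname{dist}(u,S_{j+1})\ge\eta/2,\quad\|u-v\|\le3\eta^p\quad\Longrightarrow\quad\ell_M(u,v)\le(1+\eta)\|u-v\|.\tag{3.6}$$

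For each $z$, fix a nearest point $\bar z\in M$. Define the *excess* of a curve of length $\ell$ from $z$ to $z'$ as $\ell_M(\bar z,\bar z')-\ell$. It is subadditive under concatenation. We cut curves into pieces on which lengths are nearly Euclidean, in the spirit of [12], and prove the following statement by induction on $j$.

$(H_j)$ *There is $b\ge1$ such that curves of length at most $L_M$ which lie in $M^{\eta^b}$ and stay at distance at least $\eta$ from $S_j$ have excess at most $C\eta$, for all small $\eta$.*

For $j=0$ and $b=2$, there are no such curves. Assume $(H_j)$ and set $\zeta=\eta^{(p+1)/\theta}$. Let $\Gamma$ be a unit-speed curve of length at most $L_M$ in $M^{\zeta^b}$, at distance at least $\eta$ from $S_{j+1}$. Cut it into $\mathcal O(\eta^{-p})$ arcs of length at most $\eta^p$.

An arc that avoids $S_j^\zeta$ has excess at most $C\zeta$, by $(H_j)$ applied with $\zeta$. Split any other arc at its first and last times $t_1\le t_2$ in $S_j^\zeta$. Each outer piece is a single point or is covered by $(H_j)$.

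For the middle piece, choose $u_i\in S_j$ within $\zeta$ of $\Gamma(t_i)$. Then (3.6) applies to $u_1,u_2$, and $\|\overline{\Gamma(t_i)}-u_i\|\le2\zeta$. The excess of this piece is at most

$$\eta(t_2-t_1)+2(1+\eta)\zeta+2C(2\zeta)^\theta=\mathcal O(\eta^{p+1}).$$

Summing over the arcs proves $(H_{j+1})$, with exponent $b(p+1)/\theta$. Finally, $(H_m)$ applied to shortest curves in $M^\varepsilon$ gives $\Omega_M(\varepsilon)=\mathcal O(\varepsilon^{1/b})$. □

### 3.3. Proof of Corollary 2.1

Apply Proposition 3.1 with $S=M$ to a shortest curve in $M^\rho$ between two points of $M$. For $r\ge4\rho$ we have $\kappa\le2\rho/r$, so

$$\ell_M-\Delta_M(r)\le\ell_{M,r}\le\ell_{M^\rho}+92L_M\rho^2/r^2.$$

The second assertion follows from $M\subset\mathcal X_n^\rho\subset M^\rho$. □

### 3.4. Proof of Theorem 2.2

We look for sample points in thin tubes around a geodesic. Thin strips were used in a similar way in [8] for hop counts in the square. Here the geodesic may turn arbitrarily and come back close to itself, and we charge both effects to $\Delta_M(r)$.

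A maximal subset of $M$ with mutual distances greater than $\varepsilon\le1$ has at most $\delta^{-1}(2/\varepsilon)^{d'}$ points. Hence

$$\mathbb P\big(d_h(\mathcal X_n,M)>2\varepsilon\big)\le\delta^{-1}(2/\varepsilon)^{d'}\exp(-n\delta\varepsilon^{d'}).\tag{3.7}$$

For large $C$, the event $\mathcal E=\{d_h(\mathcal X_n,M)\le r/80\}$ thus has probability at least $1-n^{-2}$.

We always have $\hat\ell_r\ge\ell_M-\Delta_M(r)$, so only an upper bound is needed. Condition on $X_i,X_j$, and let $\Gamma:[0,\ell]\to M$ be a unit-speed shortest curve between them. If $\ell\le r$, then $\hat\ell_r(X_i,X_j)\le\ell$. Otherwise, write $\ell=(2K+1)s$, with $K$ an integer and $r/20\le s\le r/10$. Set $I_k=[(2k-1)s,2ks]$ for $1\le k\le K$.

Suppose that subintervals $[a_k,b_k]$ of $[0,\ell]$ have disjoint interiors and that $\|\Gamma(b_k)-\Gamma(a_k)\|\le r$. Replacing these arcs by their chords and subdividing the rest of $\Gamma$ gives an $r$-chain in $M$. Therefore

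$$\sum_k\big(b_k-a_k-\|\Gamma(b_k)-\Gamma(a_k)\|\big)\le\Delta_M(r).\tag{3.8}$$

*Step 1: returns of the geodesic.* Call $k$ *bad* if there are $t\in I_k$ and $t'\in[t+s,\ell]$ with $\|\Gamma(t')-\Gamma(t)\|\le s/2$, and *good* otherwise. Let $N$ be the number of bad indices, and choose one such interval $[t,t']$ for each.

The subintervals $[t,t+s]$ have disjoint interiors, so the union of the chosen intervals has length at least $Ns$. By Vitali's covering lemma, a disjoint subfamily has total length at least $Ns/3$. Each chord is at most half as long as its arc, so (3.8) yields

$$Ns\le6\Delta_M(r).\tag{3.9}$$

*Step 2: the path.* Let $h_k=\min\{s/4,\operatorname{dist}(\Gamma(I_k),\mathcal X_n)\}$. On $\mathcal E$, there are $t_k\in I_k$ and $Y_k\in\mathcal X_n$ with $\|Y_k-\Gamma(t_k)\|=h_k$. Put $t_0=0$, $t_{K+1}=\ell$, $Y_0=X_i$, and $Y_{K+1}=X_j$. The gaps $l_k=t_{k+1}-t_k$ lie in $[s,3s]$, so $(Y_k)$ is an $r$-chain.

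Let $U_k=(\Gamma(t_{k+1})-\Gamma(t_k))/l_k$. By (3.1) and summation by parts,

$$\begin{aligned}\hat\ell_r(X_i,X_j)&\le\ell+\sum_{k=1}^Kh_k\|U_k-U_{k-1}\|+\frac2s\sum_{k=1}^Kh_k^2\\&\le\ell+\frac s4\sum_{k=1}^K\|U_k-U_{k-1}\|^2+\frac3s\sum_{k=1}^Kh_k^2.\end{aligned}$$

Put $w_k=l_{k-1}+l_k\le r$ and $c_k=\|\Gamma(t_{k+1})-\Gamma(t_{k-1})\|$. Then

$$\frac s2\|U_k-U_{k-1}\|^2\le\frac{l_{k-1}l_k}{w_k}\|U_k-U_{k-1}\|^2=l_{k-1}\|U_{k-1}\|^2+l_k\|U_k\|^2-\frac{c_k^2}{w_k}\le2(w_k-c_k).$$

Applying (3.8) separately to even and odd $k$ gives $\sum_k(w_k-c_k)\le2\Delta_M(r)$. By (3.9), the bad indices contribute at most $\frac98\Delta_M(r)$ to $\frac3s\sum_kh_k^2$. Thus, on $\mathcal E$,

$$\hat\ell_r(X_i,X_j)\le\ell+4\Delta_M(r)+\frac3s\sum_{k\text{ good}}h_k^2.\tag{3.10}$$

*Step 3: the good indices.* The arcs $\Gamma(I_k)$ with $k$ good are at mutual distances greater than $s/2$, so their $s/4$-offsets are disjoint. Each has a chord longer than $s/2$. For $0<u\le s/4$, projecting onto this chord shows that the arc contains the centres of at least $s/(6u)$ disjoint balls of radius $u$. Hence

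$$\mathbb P_X\big(\Gamma(I_k)^u\big)\ge\delta su^{d'-1}/6.$$

Set $Z_k=(n-2)\delta sh_k^{d'-1}/6$. The event $h_k>u$ forces $u<s/4$ and leaves $\Gamma(I_k)^u$ empty of sample points. Using the other $n-2$ observations, we obtain, for every set $G$ of good indices and all $z_k\ge0$,

$$\mathbb P(Z_k>z_k\text{ for all }k\in G)\le\exp\Big(-\sum_{k\in G}z_k\Big).\tag{3.11}$$

Let $T=6\ln n$ and $f(z)=\exp(\min(z,T)^q/T^q)$, and let $\xi$ be a standard exponential variable. Write $f(Z)=1+\int_0^\infty f'(z)\mathbf 1_{\{Z>z\}}\,dz$, where $f'\ge0$. Expanding the product and applying (3.11) to each term gives

$$\mathbb E\prod_{k\text{ good}}f(Z_k)\le(\mathbb Ef(\xi))^K\le\exp\big(2K\,\mathbb E\xi^q/T^q\big).$$

By Markov's inequality, $\sum_{k\text{ good}}\min(Z_k,T)^q\le2K\,\mathbb E\xi^q+5T^q\ln n$, except with probability $n^{-5}$. For large $C$ we have $K\le10L/r\le n$. So (3.11) also shows that all the good $Z_k$ are at most $T$, except with probability $n^{-5}$.

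Since $(\ln n)^{q+1}\le1/r$, outside these two events we have $\sum_{k\text{ good}}Z_k^q\le C'/r$. Using $qd'=q+2$, we get

$$\frac1s\sum_{k\text{ good}}h_k^2=s\Big(\frac{6}{(n-2)\delta s^{d'}}\Big)^q\sum_{k\text{ good}}Z_k^q\le C''(nr^{d'})^{-q}.$$

Insert this into (3.10), remove the conditioning, and take a union bound over the pairs $(i,j)$. This proves the first assertion. The Borel–Cantelli lemma then gives (2.2). □

### 3.5. Proof of Corollary 2.2

Let $\lambda_n$ be the largest nearest-neighbour distance and $\theta_n$ the length of the longest edge of the minimal spanning tree. Since $M$ is connected, $\lambda_n\le\theta_n\le2d_h(\mathcal X_n,M)$. By (3.7), the last quantity is $\mathcal O((\ln n/n)^{1/d'})$ e.a.s.

For a lower bound, we use the classical isolated-point argument (compare [13]). Put $\varepsilon^{d'}=\ln n/(2^{d'+1}\delta'n)$. By the upper bound on the mass of balls, $M$ contains at least $c'n/\ln n$ points $z$ at mutual distances greater than $4\varepsilon$.

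For a Poisson process of intensity $n\mathbb P_X$, consider the events that $\mathcal B(z,2\varepsilon)$ contains exactly one point and that this point lies in $\mathcal B(z,\varepsilon)$. They are independent, and each has probability at least $c'n^{-1/2}\ln n$. So the probability that none occurs is at most $\exp(-c''\sqrt n)$. Conditioning the process to have $n$ points multiplies this bound by $\mathcal O(\sqrt n)$. Hence $\lambda_n\ge\varepsilon$ e.a.s.

Thus $t_n\asymp(\ln n/n)^{1/d'}$ e.a.s., and Theorem 2.1 gives the result. □

### 3.6. Proof of Theorem 2.3

Oscillating perturbations were used for lower bounds on manifolds in [3]. We use a planar sequence of arches, each of which may be filled in.

*The sets.* For a large integer $N$, put

$$s=\frac1N,\qquad h=\frac{\sqrt A}{30}s^{1+\beta/2},\qquad g(t)=h\sin^2(\pi t/s).$$

For $\sigma\in\{0,1\}^N$, let $g_\sigma=(1-\sigma_k)g$ on the $k$th cell $[(k-1)s,ks]$, and define

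$$M_\sigma=\{(t,z):0\le t\le1,\ g_\sigma(t)\le z\le g(t)\}.$$

Both $g$ and $g_\sigma$ are $\mathcal C^1$, and they are $1$-Lipschitz for large $N$. On an interval of length at most $r$, their derivatives oscillate by at most $\omega=2\pi^2(h/s)\min(1,r/s)$.

Take $u,v\in M_\sigma$ with $\|u-v\|\le r$. If the segment $[u,v]$ is vertical, it lies in $M_\sigma$. Otherwise, replace each of its maximal pieces outside $M_\sigma$ by the arc of the graph of $g$ or $g_\sigma$ with the same endpoints. The slope of such a piece is the mean slope of the arc, and the second derivative of $w\mapsto\sqrt{1+w^2}$ is at most $1$. Hence

$$\ell_{M_\sigma}(u,v)\le(1+\omega^2/2)\|u-v\|\le\Big(1+\frac A4\min(r,s)^\beta\Big)\|u-v\|.$$

For large $N$, this gives $L_{M_\sigma}\le2$. Summing along chains then gives $M_\sigma\in\mathcal M(\beta,A)$.

Every curve in $M_\sigma$ from $x=(0,0)$ to $y=(1,0)$ passes through all the points $(ks,0)$. Therefore

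$$\ell_{M_\sigma}(x,y)=1+D\,\frac{\#\{k:\sigma_k=0\}}{N},\qquad D=\int_0^1\big(\sqrt{1+g'^2}-1\big)\ge\frac{h^2}{s^2}=\frac{As^\beta}{900}.\tag{3.12}$$

**(i)** Take the smallest $N$ for which $h\le\rho/2$, so that $s\asymp\rho^{2/(2+\beta)}$. Let $M_0$ and $M_1$ correspond to $\sigma\equiv0$ and $\sigma\equiv1$. Let $\mathcal X$ be a finite $\rho/2$-dense subset of the graph of $g$ containing $x$ and $y$. The result follows from (3.12).

**(ii)** We hide the number of filled arches by matching moments, as Wu and Yang [16] did for the support size of a discrete distribution. Let $K=\lceil\ln n\rceil$ and $\lambda=1/(40K)$. Take the smallest $N$ for which $sh^{d'-1}\le2\lambda/n$. Then

$$s\asymp(n\ln n)^{-2/(2d'+\beta(d'-1))},\qquad N\to\infty,\qquad N=o(\sqrt n).$$

*The distributions.* For $m_1,\dots,m_N\in\{0\}\cup[\lambda,K/20]$, define $\mathbb P_m$ as follows. Give mass $1/4$ to each of $x$ and $y$. In the $k$th cell, spread mass $m_k/n$ uniformly over the region $0\le z\le g(t)$. Spread mass $s/2-m_k/n\ge s/4$ over the arch, uniformly in $t$. The support of $\mathbb P_m$ is $M_\sigma$, with $\sigma_k=\mathbf 1_{\{m_k>0\}}$.

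To check standardness, let $(t,z)\in M_\sigma$ and $\varepsilon\le1$. If $g(t)-z\le\varepsilon/2$, the ball of radius $\varepsilon$ about $(t,z)$ contains the graph of $g$ over $[t-\varepsilon/4,t+\varepsilon/4]\cap[0,1]$. Its mass is then at least $\varepsilon/16\ge\delta\varepsilon^{d'}$.

Otherwise, $\varepsilon<2h$ and the point lies in a filled region, of area $sh/2$. The rectangle $[t-\varepsilon/4,t+\varepsilon/4]\times[z,z+\varepsilon/4]$ lies in this region and in the ball. Its mass is at least

$$\frac\lambda n\,\frac{\varepsilon^2}{4sh}\ge\frac{h^{d'-2}\varepsilon^2}{8}\ge\delta\varepsilon^{d'}.$$

So $\mathbb P_m$ is $(\delta,d')$-standard.

*The priors.* Write $[a]$ for the unit mass at $a$, put $b_j=\binom{2K}{K+j}/\binom{2K}{K}$, and define the signed measure

$$\mu=\sum_{j=-K}^K\frac{(-1)^jb_j}{1+j^2}\big([\lambda(1+j^2)]-[0]\big).$$

It is carried by $\{0\}\cup[\lambda,K/20]$ and has total mass zero. Its moments of orders $1,\dots,K$ vanish, because a finite difference of order $2K$ annihilates polynomials of smaller degree. Its positive and negative parts each have mass at most $\sum_{j\in\mathbb Z}(1+j^2)^{-1}<4$. Since $0\le b_j\le1$ and $b_j\to1$ for fixed $j$, dominated convergence gives

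$$-\mu(\{0\})\longrightarrow\sum_{j\in\mathbb Z}\frac{(-1)^j}{1+j^2}=\frac{\pi}{\sinh\pi}>\frac14.$$

Normalize the negative and positive parts of $\mu$ to probability measures $\nu_0$ and $\nu_1$. They have the same first $K$ moments. For large $n$, $\nu_0(\{0\})\ge1/16$ and $\nu_1(\{0\})=0$.

For $a\in\{0,1\}$, draw the $m_k$ independently from $\nu_a$ and then draw the sample from $\mathbb P_m$. Let $Q_a$ be the resulting law of the sample. By (3.12), $\ell_M(x,y)=1$ when $a=1$. When $a=0$, Chebyshev's inequality gives $\ell_M(x,y)\ge1+D/20$ with probability tending to $1$.

*The two laws are close.* Generate the sample in three stages. First, assign each observation to one of the two atoms or to a cell. Next, mark each of the $n_k$ observations in cell $k$ as lying in the filled region with probability $p_k=2m_k/(ns)$. Finally, draw the positions. Only the second stage depends on $m$, and, given the first stage, it is independent across cells under each prior.

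A given pattern of $l$ marks in cell $k$ has probability $\mathbb E[p_k^l(1-p_k)^{n_k-l}]$. Expand it in powers of $p_k$. The terms of degree at most $K$ agree under the two priors. Summed over all patterns, the absolute values of the coefficients of $p_k^i$ total $2^i\binom{n_k}{i}$. Moreover, $p_k\le K/(10ns)$ and $\mathbb E\binom{n_k}{i}\le(ns/2)^i/i!$. Hence

$$\|Q_0-Q_1\|_{\rm TV}\le N\sum_{i>K}\frac{(K/10)^i}{i!}\le N\sum_{i>K}\Big(\frac{\mathrm e}{10}\Big)^i\le\frac Nn\longrightarrow0.\tag{3.13}$$

Both $x$ and $y$ occur in the sample with probability at least $1-2(3/4)^n$. Suppose that an estimator had maximal error less than $D/40$ with probability greater than $2/3$ under every $\mathbb P_m$. Comparing its estimate of $\ell_M(x,y)$ with $1+D/40$ would give a test of $Q_0$ against $Q_1$ whose two error probabilities sum to at most $2/3+o(1)$. This contradicts (3.13) for large $n$. Since $D\ge As^\beta/900$, the theorem follows. □
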